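# Selfish Gossip: Decentralized Learning of Personalized Models without a Common Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized algorithms for personalized learning ask agents to minimize a common objective built from a weighted similarity graph. We study what happens without one. Each agent remembers the models sent by its neighbors, adopts the model closest to its own target among those it can build, and passes it on. We prove that every graph-regularized objective whose local terms are strongly convex and known to the agents controls this process. The error decreases at an accelerated linear rate, under Poisson clocks or arbitrary bounded delays, down to a constant times the norm of the objective's gradient at the targets. We derive three consequences.

- Agents who know no weights, and simply refit a linear combination on held-out data, match the bias–variance bound of model propagation for all weightings at once, up to a constant factor and a dimension-free additive term. This holds under bounded delays, for Gaussian mean estimation and for linear classification with standard Gaussian features.
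- Bayesian agents with a Gaussian graph prior and linear-Gaussian data converge to the centralized posterior mean.
- Under any common prior with finite second moments, Bayesian agents match, on average and up to a constant, the known generalization bound of collaborative learning for linear models with convex Lipschitz losses.

## 1 Introduction

Vanhaesebrouck et al. (2017) introduced a setting in which the agents of a peer-to-peer network learn personalized models with the help of similar neighbors. Their two methods, *model propagation* and *collaborative learning*, use asynchronous gossip to minimize a sum of local terms plus a graph smoothness penalty. Both require that similarity weights be available and that everybody apply a prescribed update. The authors left open how to obtain the weights and how the graph bears on generalization.

In this paper, we remove the objective and the prescribed update. Each agent uses what it has received in whatever way is best for its own task, and shows the result to its neighbors. We call this *selfish gossip*.

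There is reason to expect it to fail, because an agent does not relay information that is useless to itself. Consider three Bayesian agents on a path. If the outer two have the same task and the middle one has an independent task, the middle model never changes and the outer agents never learn from each other. Even when information does travel, myopic updates would seem to spread it only by diffusion.

We show that the premise of graph regularization, namely that neighbors have similar targets, removes the first obstacle, and that the second is not real. Our main result (Theorem 1) compares selfish gossip with any graph-regularized objective whose local terms are strongly convex and known to the agents. If the targets nearly minimize such an objective, the agents nearly reach them. The time needed scales, up to a logarithm, as the square root of the condition number. This holds under Poisson clocks or adversarial bounded delays, although nobody chooses a step size or a momentum. Since the objective appears only in the analysis, the guarantee holds for all weightings simultaneously.

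We then specialize this result. Agents who refit a linear combination on held-out Gaussian data compete with model propagation without knowing its weights, provided the dimension is large (Theorem 2). Under a Gaussian graph prior and linear-Gaussian data, selfish Bayesian agents lose nothing in the limit against a central planner, and they lose a bounded factor for well-conditioned log-concave likelihoods (Theorem 3). For synchronous mean estimation on cycles, no protocol has a better convergence exponent (Propositions 1 and 2). Under an arbitrary prior, Bayesian agents match on average the generalization bound of collaborative learning for convex Lipschitz losses (Theorem 4).

Section 2 defines the process and reviews earlier work, and Section 3 states the main theorem. Sections 4 and 5 apply it to model propagation and collaborative learning. Section 6 concludes. Complete proofs are in the appendices.

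## 2 Preliminaries

### 2.1 Notations and Problem Setting

There are $n$ agents at the vertices of an undirected graph $G=(V,E)$. Models are vectors in a real Hilbert space $\mathcal H$. Agent $i$ has a *target* $z_i\in\mathcal H$. At time $t\ge0$, the models that it can build form a closed subspace $S_i(t)$, and it uses the best of them:

$$x_i(t)=\arg\min_{v\in S_i(t)}\|v-z_i\|. \tag{1}$$

A *message* from $j$ with date $u\ge 0$ is a vector of $S_j(u)$ within distance $\delta_j$ of $x_j(u)$. It is delivered to a neighbor $i$ at some time later than $u$, and belongs to $S_i$ from then on. The tolerance $\delta_j$ allows for inexact fitting, and is zero outside Theorem 1.

The *events* of agent $i$ are time $0$ and the times of deliveries to $i$. There are finitely many in any bounded interval. The space $S_i(t)$ is nondecreasing in $t$ and changes only at events.

Two kinds of agents fit this description.

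- **Stacking agents.** Here $\mathcal H=\mathbb R^p$, and $S_i(t)$ is spanned by the solitary model of $i$ and the messages received so far. The target is an estimate computed on held-out data.
- **Bayesian agents.** Here $\mathcal H$ is the space of square-integrable random vectors in $\mathbb R^p$. The subspace $S_i(t)$ consists of those determined by the data of $i$ and its received messages, so $x_i(t)$ is a posterior mean. These agents know the prior and the past communication schedule.

**Schedules.** For an event $u$ of agent $j$, the *lag* $\lambda_{ij}(u)$ is the time from $u$ until $i$ first receives a message from $j$ dated $u$ or later. We consider two regimes, with parameters $\tau_{ij}=\tau_{ji}$.

- **(D)** The schedule is fixed in advance, and is arbitrary subject to $\lambda_{ij}(u)\le\tau_{ij}$. Messages may be lost or reordered.
- **(P)** Edges are activated by independent Poisson processes of rates $2/\tau_{ij}$, independently of the data. The two ends exchange the models they held just before the activation. The run up to time $t$ depends only on the schedule up to time $t$.

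Regime (P) is the clock model of Vanhaesebrouck et al. (2017).

For $v,w\in\mathcal H^n$ and a symmetric $n\times n$ matrix $B$, we write $\langle v,w\rangle_B=\sum_{i,j}B_{ij}\langle v_i,w_j\rangle$ and $\|v\|_B^2=\langle v,v\rangle_B$. In Sections 4 and 5, norms are Euclidean and $[\![v]\!]_B=(\mathbb E\|v\|_B^2)^{1/2}$.

### 2.2 Related Work

Graph-regularized objectives can be minimized asynchronously at a non-accelerated linear rate (Bellet et al., 2018). Accelerated methods are given by Wang et al. (2018), who also bound the generalization error, and by Sadiev et al. (2022). For consensus problems, Even et al. (2021a) accelerate gossip using a common clock, and Even et al. (2021b) handle heterogeneous delays without acceleration. All these methods prescribe the updates. Methods that learn the weights also prescribe them (Zantedeschi et al., 2020; Wan and Vlaski, 2026).

Combining models on held-out data goes back to Wolpert (1992), and is used for personalization by Zhang et al. (2021). Blanchard et al. (2024) and Fermanian et al. (2026) prove guarantees for one step of aggregation of local estimates. They do not cover repeated aggregation, in which information must pass through agents with other goals.

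The closest work is on social learning (Aumann, 1976; Aaronson, 2005). Gaussian Bayesian agents reach the pooled estimate (DeMarzo et al., 2003), and do so within $2n\,\mathrm{diam}(G)$ rounds (Mossel et al., 2016). Kearns et al. (2025) analyze agents who regress on the predictions of their parents in a directed acyclic graph. We borrow from this literature the orthogonality of residuals and of successive increments. These results concern a *common* target, so that each agent can do at least as well as a neighbor by copying it. That argument is unavailable with personal targets. Babus and Kondor (2018) allow equicorrelated individual values and study equilibria. We know of no earlier result showing that selfish agents with different targets attain the graph-regularized optimum.

## 3 Selfish Gossip

### 3.1 Problem Formulation

A *weighting* is a nonzero symmetric nonnegative matrix $W$ supported on $E$. Let $D_{ii}=\sum_jW_{ij}$ and $L=D-W$. We compare the process with objectives of the form

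$$\mathcal Q(v)=\frac12\sum_{i<j}W_{ij}\|v_i-v_j\|^2+\sum_{i=1}^nF_i(v_i). \tag{2}$$

We call $\mathcal Q$ *admissible* if each $F_i$ is $\omega_i$-strongly convex for some $\omega_i>0$ and, for all $t\ge0$, has a subgradient at $x_i(t)$ that belongs to $S_i(t)$. The second condition says that the agent is able to compute its own gradient. It need not ever do so.

Model propagation is the case $F_i(v)=\frac{\omega_i}2\|v-y_i\|^2$, where $y_i\in S_i(0)$ is the solitary model and $\omega_i$ encodes its confidence. In collaborative learning, $F_i$ is a regularized local loss.

Let $\Omega=\operatorname{diag}(\omega_i)$ and $A=L+\Omega$. Define

$$\kappa=1+2\max_j\frac{D_{jj}}{\omega_j},\qquad \Lambda=\max_j\frac1{\omega_j}\sum_iW_{ij}\tau_{ij}^2,\qquad T_*=\max\big\{3\tau_{\max},\ 200\sqrt\Lambda\,\log_2(2\kappa)\big\}.$$

Here $\tau_{\max}$ is the largest $\tau_{ij}$ with $W_{ij}>0$. Links with $W_{ij}=0$ need not satisfy any lag bound. Note that $\Omega\preceq A\preceq\kappa\Omega$.

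### 3.2 Asynchronous Convergence

**Theorem 1 (Convergence).** *Consider selfish gossip under (D) or (P), and any admissible objective $\mathcal Q$. Let $r=Lz+g$, with $g_i\in\partial F_i(z_i)$, be a subgradient of $\mathcal Q$ at the targets, and put*

$$\varepsilon=\|r\|_{A^{-1}}+\Big(2\sum_jD_{jj}\delta_j^2\Big)^{1/2}.$$

*Then for all $t\ge0$,*

$$\|x(t)-z\|_\Omega\le3\varepsilon+2^{1-t/T_*}\|z\|_\Omega. \tag{3}$$

*Moreover, for $T\ge T_*$, the time average $\bar x=\frac1T\int_0^Tx(t)\,dt$ satisfies*

$$\|\bar x-z\|_A\le\tfrac52\varepsilon+\tfrac1{14}\|z\|_\Omega. \tag{4}$$

*Under (P), the left-hand sides are root mean squares over the schedule.*

*Sketch of proof.* Let $e=x-z$. The error of an agent is orthogonal to everything it has seen, and hence to its own block of every past gradient of $\mathcal Q$. If $r=0$ and there are no delays, errors at different times therefore have nonpositive $A$-inner products, so their sum grows slowly. On the other hand, the sum of $T$ successive errors is at least $T$ times as long as the last one. This yields a decay in $1/T$, where diffusion would give $1/\sqrt T$. Delays perturb these relations by sums of orthogonal increments, which we control scale by scale. See Appendix A. ∎

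If the targets minimize some admissible objective and messages are exact, then $\varepsilon=0$ and the agents converge to the targets. No smoothness of $F_i$ is needed. With unit delays, $T_*=O(\sqrt\kappa\log(2\kappa))$.

For quadratic local terms and synchronous rounds, the logarithm disappears and the constants improve.

**Proposition 1 (Synchronous rounds).** *Suppose that each $x_j(t)$, $t\in\mathbb N$, is delivered to all neighbors of $j$ at time $t+1$. Let $F_i(v)=\frac{\omega_i}2\|v-y_i\|^2$ with $y_i\in S_i(0)$, and let $\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Then for $t\in\mathbb N$,*

$$\|x(t)-z\|_\Omega\le\varepsilon+2\rho^t\big(\|z\|_\Omega+\varepsilon\big).$$

This is the rate of the conjugate gradient method, obtained without any global inner product. By comparison, with equal confidence values, the synchronous iteration of Vanhaesebrouck et al. (2017) contracts by a factor $\frac{\kappa-1}{\kappa+1}$ per round.

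## 4 Model Propagation

### 4.1 Problem Formulation

Agent $i$ has $m_i\ge1$ training examples and $\beta m_i$ held-out examples, where $0<\beta\le1$. All examples are independent. Each gives a vector $\xi\in\mathbb R^p$ with mean $\theta_i$, according to one of two models.

- **Mean estimation:** $\xi\sim\mathcal N(\theta_i,I_p)$.
- **Linear classification:** $\xi=ya$, where $a\sim\mathcal N(0,I_p)$. The law of the label $y\in\{-1,1\}$ given $a$ depends only on $\langle w_i,a\rangle$, for some unit vector $w_i$. Then $\theta_i$ is a multiple of $w_i$.

Let $Y_i$ and $Y_i'$ be the training and held-out averages. Write $\Theta=(\theta_i)_i$ and $M=\operatorname{diag}(m_i)$. Model propagation with weighting $W$ returns $(L+M)^{-1}MY$.

We will also use the *graph prior* with parameters $W$ and $\eta>0$. Its density is proportional to $\exp(-\frac12\|\Theta\|_L^2-\frac\eta2\|\Theta\|^2)$.

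### 4.2 Asynchronous Gossip Algorithm

A stacking agent starts from $S_i(0)=\operatorname{span}(Y_i)$. It stores each model that it receives, and projects $Y_i'$ onto the span of what it has stored. This rule has no parameter, and uses the same held-out set throughout.

**Theorem 2 (Stacking agents).** *Assume (D). Fix $t$, and let $N$ be $2n$ plus the number of messages delivered by time $t$.*

*(i) In both data models, for every $\Theta$ and every weighting $W$, with $\Omega=M$,*

$$[\![x(t)-\Theta]\!]_M\le3\sqrt{\|\Theta\|_L^2+p\operatorname{tr}(MA^{-1})}+6\sqrt{\kappa N/\beta}+2^{1-t/T_*}\|\Theta\|_M .$$

*(ii) In mean estimation, let $\Theta$ follow a graph prior with $\eta\le1$. Take $\Omega=M+\eta I$ and $\Theta^\star=\mathbb E[\Theta\mid Y]=A^{-1}MY$. Then*

$$[\![x(t)-\Theta^\star]\!]_\Omega\le11\sqrt{\kappa N/\beta}+2^{1-t/T_*}[\![\Theta]\!]_\Omega .$$

In (i), the quantity under the first root is the bias–variance upper bound on the risk of model propagation with weighting $W$. It can exceed the exact risk. The trace counts the effective number of distinct models, whereas solitary models have a risk of order $np$. The price of not knowing $W$ is the second term, which does not involve $p$.

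In (ii), $\Theta^\star$ is model propagation with the true weights and a ridge term. Its risk is $p\operatorname{tr}(\Omega A^{-1})\ge np/\kappa$. The first term of the bound is negligible against this once $p\gg\kappa^2N/(\beta n)$, a condition that involves only the number of messages *per agent*. In this regime the agents recover the optimal models without ever estimating the weights.

## 5 Collaborative Learning

We now consider Bayesian agents who announce the posterior mean of their own true model $\theta_i$. Both (D) and (P) are allowed.

### 5.1 Graph Priors

Let $\Theta$ follow a graph prior. Given $\Theta$, the datasets are independent, and that of agent $i$ has negative log-likelihood $\mathcal L_i(\theta_i)$. Put $f_i=\mathcal L_i+\frac\eta2\|\cdot\|^2$. Let $\Theta^\star$ be the posterior mean given *all* the data.

**Theorem 3 (Efficiency).** *Suppose that each $f_i$ is $C^2$, that $\omega_iI\preceq\nabla^2f_i\preceq\chi\omega_iI$ for nonrandom $\omega_i>0$ and $\chi$, and that $\mathbb E\|\nabla f_i(0)\|^2<\infty$. Then*

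$$[\![x(t)-\Theta^\star]\!]_\Omega\le\tfrac32(\chi-1)\,[\![\Theta^\star-\Theta]\!]_\Omega+2^{1-t/T_*}[\![\Theta]\!]_\Omega .$$

*If all the $f_i$ are quadratic, the first term can be dropped.*

The quadratic case covers Gaussian linear regression with arbitrary, possibly rank-deficient, fixed local designs. There $\Theta^\star$ is the collaborative learning solution, and selfish agents converge to it exactly. In general, their limiting risk is at most $1+\frac94(\chi-1)^2$ times that of a central planner, whatever the graph.

The speed cannot be improved much, even by cooperative agents who send unlimited messages.

**Proposition 2 (Lower bound).** *Consider mean estimation with $p=m_i=1$ under a graph prior on the torus $(\mathbb Z/q\mathbb Z)^d$. Edges in direction $k$ have weight $w_k>0$ and transit time $\tau_k>0$, and $\omega_i=1+\eta$. Suppose that some family of protocols estimates each $\theta_i^\star$ with root mean square error at most $Ce^{-\gamma t}$, for all $t$ and $q$. Then $\gamma\le\sqrt{2/\Lambda}$. If $d=1$ and $\tau_1=1$, then $e^{-\gamma}\ge\rho$.*

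On cycles, selfish agents thus attain exactly the optimal exponent, by Proposition 1. On tori with $\tau_{\max}\le\sqrt\Lambda$, they attain it up to a factor $O(\log(2\kappa))$.

### 5.2 Arbitrary Priors

Now let the agents' data distributions be random, with an arbitrary joint law. Let $\theta_i$ be a square-integrable function of the distribution of agent $i$, for instance a risk minimizer. Given the distributions, agent $i$ draws $m_i\ge1$ independent examples $(a,y)$ with $\|a\|\le1$, independently of the other agents.

The loss of a model $v$ is $\phi(\langle v,a\rangle,y)$, where $\phi$ is convex and $1$-Lipschitz in its first argument and $\phi(0,\cdot)$ is bounded. The hinge loss is an example. Let $R_i(v)$ be the expected loss under the distribution of agent $i$.

**Theorem 4 (Generalization).** *For every weighting $W$ and every $\eta>0$, with $\Omega=\eta M$ and $T\ge T_*$, the time-averaged models satisfy*

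$$\mathbb E\sum_im_i\big(R_i(\bar x_i)-R_i(\theta_i)\big)\le8\,[\![\Theta]\!]_A\sqrt{\operatorname{tr}(MA^{-1})}.$$

For instance, suppose that $m_i=m$, $\|\theta_i\|\le B$ and $\|\Theta\|_L\le S$. Apply the theorem to $W/S^2$ with $\eta m=1/(nB^2)$. The average excess risk is then at most

$$8\sqrt2\,B\sqrt{\frac{d_{\rm eff}}{mn}},\qquad d_{\rm eff}=\operatorname{tr}\Big(I+\frac{nB^2}{S^2}L\Big)^{-1}.$$

Up to a factor $2\sqrt2$, this is the bound of Wang et al. (2018, Corollary 2) for collaborative learning tuned with $W$, $B$ and $S$. With unit delays, $T_*$ also matches, up to logarithms, the number of rounds of their accelerated neighbor-to-neighbor method. Our bound holds on average over the prior, however, and posterior means may be hard to compute.

## 6 Conclusion

When neighbors have similar targets, agents who only look after their own models already perform graph-regularized learning, at an accelerated rate and under asynchronous communication. Several questions remain. Our agents store everything they receive, and we do not know how little memory suffices for acceleration. They are myopic, and we do not analyze strategic manipulation of messages. Finally, Theorem 2 relies on Gaussian data and high dimension, and it would be useful to extend it to agents with different feature distributions.

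## Appendix A Proof of Theorem 1

We start with a dyadic estimate in the spirit of the Rademacher–Menshov inequality. Let $I$ be an interval of length $T$, and let $\mathcal D_l$ be its partition into $2^l$ equal intervals. Fix an integer $K\ge0$. For a step function $f$ on $I$ with values in a Hilbert space, define the seminorms

$$N_l(f)^2=\sum_{J\in\mathcal D_l}\Big\|\int_Jf\Big\|^2,\qquad N_*(f)^2=T2^{-K}\int_I\|f\|^2 .$$

**Lemma 1.** *If step functions $e,f$ satisfy $\langle e(t),e(s)\rangle\le\langle e(t),f(s)\rangle$ for all $s\le t$ in $I$, then*

$$\Big\|\int_Ie\Big\|\le N_*(f)+\sum_{l=1}^KN_l(f).$$

*Proof.* Split $J\in\mathcal D_{l-1}$ into its earlier half $J_-$ and its later half $J_+$. Integrating the hypothesis gives $\langle\int_{J_+}e,\int_{J_-}e\rangle\le\langle\int_{J_+}e,\int_{J_-}f\rangle$. Summing over $J$ and using Cauchy–Schwarz,

$$N_{l-1}(e)^2\le N_l(e)^2+2N_l(e)N_l(f).$$

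Hence $N_{l-1}(e)\le N_l(e)+N_l(f)$. The hypothesis with $s=t$ gives $\|e(t)\|\le\|f(t)\|$, so $N_K(e)\le N_*(f)$. Since $N_0(e)=\|\int_Ie\|$, the claim follows. ∎

Set $x_i(t)=0$ for $t<0$, and let $e=x-z$. By (1), $e_i(t)\perp S_i(t)$. For $s\le t$ we have $x_i(s)-x_i(t)\in S_i(t)$, so

$$\langle e_i(t),e_i(s)\rangle=\|e_i(t)\|^2. \tag{5}$$

Let $d_j(u)=x_j(u)-x_j(u^-)$ be the jump at an event $u$ of agent $j$. As increments of projections onto nested subspaces, the jumps of one agent are mutually orthogonal, and

$$\sum_{s<u\le t}\|d_j(u)\|^2=\|e_j(s)\|^2-\|e_j(t)\|^2. \tag{6}$$

**Step 1: the basic inequality.** Let $\tilde x_{ij}(s)$ be the message from $j$ with the latest date $\sigma$ among those delivered to $i$ by time $s$. If there is none, take $\tilde x_{ij}(s)=0$ and $\sigma=-1$. Write

$$\Delta_{ij}(s)=x_j(s)-\tilde x_{ij}(s)=\Delta^0_{ij}(s)+\Delta^1_{ij}(s),\qquad \Delta_{ij}^0(s)=x_j(s)-x_j(\sigma).$$

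Then $\Delta_{ij}(s)\in S_j(s)$ and $\|\Delta^1_{ij}(s)\|\le\delta_j$. By the definition of the lag,

$$\Delta^0_{ij}(s)=\sum_ud_j(u)\,\mathbf 1\{u\le s<u+\lambda_{ij}(u)\}. \tag{7}$$

Fix $0\le s\le t$. The vector

$$\sum_jW_{ij}\big(x_i(s)-\tilde x_{ij}(s)\big)=(Lx(s))_i+\sum_jW_{ij}\Delta_{ij}(s)$$

lies in $S_i(s)$, so it is orthogonal to $e_i(t)$. Also $\Delta_{ij}(s)\perp e_j(t)$. Summing over $i$,

$$\langle e(t),e(s)\rangle_L=-\langle e(t),Lz\rangle-\sum_{i,j}W_{ij}\big\langle e_i(t)-e_j(t),\Delta_{ij}(s)\big\rangle .$$

By admissibility there is $h_i\in\partial F_i(x_i(t))\cap S_i(t)$. Strong convexity gives $\omega_i\|e_i(t)\|^2\le\langle e_i(t),h_i-g_i\rangle=-\langle e_i(t),g_i\rangle$. With (5), this yields $\langle e(t),e(s)\rangle_\Omega\le-\langle e(t),g\rangle$.

Define a linear map $\Phi$ by requiring $\langle v,\Phi\Delta\rangle_A=-\sum_{i,j}W_{ij}\langle v_i-v_j,\Delta_{ij}\rangle$ for all $v\in\mathcal H^n$. Since $\sum_{i,j}W_{ij}\|v_i-v_j\|^2\le2\|v\|_A^2$, we have

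$$\|\Phi\Delta\|_A^2\le2\sum_{i,j}W_{ij}\|\Delta_{ij}\|^2. \tag{8}$$

Adding the $L$ and $\Omega$ relations gives

$$\langle e(t),e(s)\rangle_A\le\langle e(t),f^0(s)+f^1(s)\rangle_A,\qquad f^0=\Phi\Delta^0,\quad f^1=\Phi\Delta^1-A^{-1}r .$$

By (8), $\|f^1(s)\|_A\le\varepsilon$.

**Step 2: one time window.** Let $T\ge T_*$ and $I=[a,a+T]$ with $a\ge0$. Put $y=T/\sqrt\Lambda$ and $K=\lceil\log_2(y\sqrt\kappa)\rceil$, so that $T2^{-K}\le\sqrt{\Lambda/\kappa}$. We apply Lemma 1 in the $A$-norm. The contribution of $f^1$ is at most

$$T\varepsilon\Big(2^{-K/2}+\sum_{l=1}^K2^{-l/2}\Big)\le(1+\sqrt2)\,T\varepsilon\le\tfrac52T\varepsilon .$$

For $f^0$, let $\ell_{ij}(u)$ be the length of $I\cap[u,u+\lambda_{ij}(u))$. By (7), (8) and the orthogonality of the jumps,

$$N_l(f^0)^2\le2\sum_{i,j}W_{ij}\sum_u\|d_j(u)\|^2\ell_{ij}(u)^2,$$

$$N_*(f^0)^2\le2\sqrt{\Lambda/\kappa}\,\sum_{i,j}W_{ij}\sum_u\|d_j(u)\|^2\ell_{ij}(u).$$

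With $b=(a-u)_+$, we have $\ell_{ij}(u)\le(\lambda_{ij}(u)-b)_+$. Conditionally on the schedule up to time $u$, which determines $d_j(u)$, we claim that

$$\mathbb E\,\ell_{ij}(u)^k\le\tau_{ij}^k\,e^{-b/\tau_{\max}},\qquad k=1,2 .$$

Under (D) this follows from $(\tau-b)_+\le\tau e^{-b/\tau}$. Under (P), the strong Markov property makes the lag exponential with mean $\tau_{ij}/2$, so $\mathbb E(\lambda_{ij}(u)-b)_+^k=\frac12\tau_{ij}^ke^{-2b/\tau_{ij}}$.

Next, $\sum_iW_{ij}\tau_{ij}^2\le\Lambda\omega_j$, and Cauchy–Schwarz gives $\sum_iW_{ij}\tau_{ij}\le\sqrt{\kappa\Lambda}\,\omega_j$. So each of the $K+1$ seminorms of $f^0$ in Lemma 1 has root mean square at most $\sqrt{2\Lambda}\,B_a$, where

$$B_a^2=\mathbb E\sum_j\omega_j\sum_{u\le a+T}\|d_j(u)\|^2e^{-(a-u)_+/\tau_{\max}} .$$

Since $y\ge200\log_2(2\kappa)\ge200$, we have

$$20(K+1)\le20\log_2y+40\log_2(2\kappa)\le0.77y+0.2y\le y .$$

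Hence $(K+1)\sqrt{2\Lambda}/T\le\sqrt2/20\le1/14$, and

$$\Big(\mathbb E\Big\|\frac1T\int_Ie\Big\|_A^2\Big)^{1/2}\le\tfrac52\varepsilon+\tfrac1{14}B_a. \tag{9}$$

By (6), $B_0\le\|z\|_\Omega$. This proves (4).

**Step 3: iteration.** Take $T=T_*$. For $k\ge-1$, let $\psi_k$ be the root mean square of $\|e(kT)\|_\Omega$. By (5) and Cauchy–Schwarz,

$$T\|e(a+T)\|_\Omega\le\Big\|\int_Ie\Big\|_\Omega\le\Big\|\int_Ie\Big\|_A .$$

So (9) gives $\psi_{k+1}\le\frac52\varepsilon+\frac1{14}B_{kT}$ for $k\ge0$. Group the jumps according to the intervals $((m-1)T,mT]$. By (6) and $e^{-T/\tau_{\max}}\le e^{-3}\le1/16$,

$$B_{kT}\le\psi_k+\sum_{m=0}^k4^{-(k-m)}\psi_{m-1}.$$

We show by induction that $\psi_k\le3\varepsilon+2^{-k}\|z\|_\Omega$. This holds for $k=-1$ and $k=0$. If it holds up to $k$, then $B_{kT}\le7\varepsilon+5\cdot2^{-k}\|z\|_\Omega$, and therefore $\psi_{k+1}\le3\varepsilon+2^{-k-1}\|z\|_\Omega$. Since $\|e(t)\|_\Omega$ is nonincreasing, (3) follows. ∎

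## Appendix B Proof of Proposition 1

Fix an integer $T\ge1$. Let $U$ be the span of $e(0),\dots,e(T)$ in $\mathcal H^n$, equipped with $\langle\cdot,\cdot\rangle_\Omega$. Define a self-adjoint operator $\tilde A$ on $U$ by $\langle v,\tilde Aw\rangle_\Omega=\langle v,w\rangle_A$. Its spectrum lies in $[1,\kappa]$. Let $u$ be the $A$-orthogonal projection of $-A^{-1}r$ onto $U$, so that $\|u\|_\Omega\le\|u\|_A\le\varepsilon$.

For $0\le t\le T$, let $U_t$ be the span of the differences $e(s)-e(s+1)$ with $s<t$. By (5), $U_t$ is the orthogonal complement in $U$ of $e(t),\dots,e(T)$.

The $i$-th block of $Ax(s)-\Omega y=Ae(s)+r$ belongs to $S_i(s+1)$. Hence $\langle e(t),e(s)-u\rangle_A=0$ for $s<t\le T$, which means that

$$\tilde A(e(s)-u)\in U_{s+1}\qquad(s<T).$$

Taking differences gives $\tilde AU_t\subseteq U_{t+1}$ for $t<T$. Therefore $\tilde A^k(e(0)-u)\in U_T$ for $1\le k\le T$, and these vectors are orthogonal to $e(T)$. For any polynomial $P$ of degree at most $T$ with $P(0)=1$, we obtain

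$$\|e(T)\|_\Omega^2=\langle e(T),e(0)\rangle_\Omega=\big\langle e(T),\,u+P(\tilde A)(e(0)-u)\big\rangle_\Omega .$$

The rescaled Chebyshev polynomial satisfies $|P|\le2\rho^T$ on $[1,\kappa]$. The claim follows from Cauchy–Schwarz and $\|e(0)\|_\Omega\le\|z\|_\Omega$. ∎

## Appendix C Proof of Theorem 2

The difficulty is that the received models depend on the held-out data. We use a standard property of Gaussian vectors.

**Lemma 2.** *Let $\zeta\sim\mathcal N(0,\Gamma)$ in a Euclidean space, with $\Gamma\succ0$. Let $v_1,\dots,v_k$ be vectors, each a measurable function of the earlier answers $\langle v_l,\zeta\rangle$. Then there is a random vector $\hat\zeta$ with $\langle v_l,\hat\zeta\rangle=\langle v_l,\zeta\rangle$ for all $l$ and $\mathbb E\|\hat\zeta\|_{\Gamma^{-1}}^2\le k$.*

*Proof.* After a linear change of variables, $\Gamma=I$. Gram–Schmidt applied to the $v_l$ gives vectors $u_l$ that are orthonormal or zero. By induction, conditionally on the first $l-1$ answers, $u_l$ is fixed and the component of $\zeta$ orthogonal to $u_1,\dots,u_{l-1}$ is standard Gaussian on that complement. So $\mathbb E\langle u_l,\zeta\rangle^2\le1$. Take $\hat\zeta=\sum_l\langle u_l,\zeta\rangle u_l$. ∎

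Each time a vector $v$ enters $S_i$, regard $\langle v,Y_i'\rangle$ as a query. There are $N-n$ queries up to time $t$. Given $Y$, each queried vector is determined by the earlier answers.

Suppose that $z=c+h$ gives the same answers as $Y'$. Then $z_i-Y_i'\perp S_i(t)$, so up to time $t$ the run is also selfish gossip with target $z$. Apply Theorem 1 to each realization, with $F_i(v)=\frac{\omega_i}2\|v-m_iY_i/\omega_i\|^2$. We have $r=Ac-MY+Ah$ and $\|Ah\|_{A^{-1}}\le\sqrt\kappa\|h\|_\Omega$. Since $3\sqrt\kappa+3\le6\sqrt\kappa$,

$$\|x(t)-c\|_\Omega\le3\|Ac-MY\|_{A^{-1}}+6\sqrt\kappa\,\|h\|_\Omega+2^{1-t/T_*}\|c\|_\Omega. \tag{10}$$

**Part (i).** In mean estimation, choose the unit vectors $w_i$ arbitrarily. In both models we can write $Y_i'=\theta_i+\zeta_i^\parallel+\zeta_i$. Here $\zeta_i^\parallel$ is parallel to $w_i$ and $\mathbb E\|\zeta_i^\parallel\|^2\le1/(\beta m_i)$. The vector $\zeta_i$ is independent of $\zeta_i^\parallel$, and is centered Gaussian on $w_i^\perp$ with covariance $I/(\beta m_i)$. For classification, this holds because the component of $a$ orthogonal to $w_i$ is symmetric and independent of $(y,\langle w_i,a\rangle)$.

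Condition on $Y$ and $\zeta^\parallel$, and apply Lemma 2 to $\zeta$ in $\prod_iw_i^\perp$. Take $c=\Theta$ and $h=\zeta^\parallel+\hat\zeta$. Then $\mathbb E\|h\|_M^2\le n/\beta+(N-n)/\beta=N/\beta$.

Finally, $Ac-MY=L\Theta-M(Y-\Theta)$. The vectors $Y_i-\theta_i$ are independent and centered, with second moments at most $p/m_i$. Since $LA^{-1}L\preceq L$,

$$\mathbb E\|Ac-MY\|_{A^{-1}}^2\le\|\Theta\|_L^2+p\operatorname{tr}(MA^{-1}).$$

Take root mean squares in (10). The left-hand side of the last display also dominates the risk $[\![A^{-1}MY-\Theta]\!]_M^2$ of model propagation, as stated in Section 4.2.

**Part (ii).** Take $c=\Theta^\star$, so that $Ac=MY$. Given $Y$, the $p$ columns of $\zeta=Y'-\Theta^\star$ are independent centered Gaussians with covariance $\Gamma=A^{-1}+(\beta M)^{-1}$. As $\Omega\preceq2M$, we have $\Gamma\preceq(3/\beta)\Omega^{-1}$. Lemma 2 gives $h=\hat\zeta$ with $\mathbb E\|h\|_\Omega^2\le3N/\beta$. We conclude from (10), using $6\sqrt3\le11$ and $[\![\Theta^\star]\!]_\Omega\le[\![\Theta]\!]_\Omega$. ∎

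## Appendix D Proofs of Theorem 3 and Proposition 2

**Theorem 3.** All messages are functions of the data. By the tower property, $x_i(t)$ is therefore also the projection of $\theta_i^\star$ onto $S_i(t)$, and we may take $z=\Theta^\star$.

Let $F_i(v)=\mathbb E[f_i(v)-f_i(0)]$ for $v\in\mathcal H$. This functional is $\omega_i$-strongly convex, and its gradient is the random vector $\nabla f_i(v)$. Since $f_i$ depends only on the data of agent $i$, the objective is admissible.

The posterior density is proportional to $\exp(-\frac12\|\Theta\|_L^2-\sum_if_i(\theta_i))$. Integration by parts gives $(L\Theta^\star)_i+\mathbb E[\nabla f_i(\theta_i)\mid\text{data}]=0$. Hence

$$r_i=\nabla f_i(\theta_i^\star)-\mathbb E[\nabla f_i(\theta_i)\mid\text{data}].$$

This vanishes when $f_i$ is quadratic. In general, it is unchanged if we replace $\nabla f_i(v)$ by $\nabla f_i(v)-\frac{1+\chi}2\omega_iv$, a map that is $\frac{\chi-1}2\omega_i$-Lipschitz. By Jensen's inequality,

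$$[\![r]\!]_{A^{-1}}\le[\![r]\!]_{\Omega^{-1}}\le\tfrac{\chi-1}2\,[\![\Theta^\star-\Theta]\!]_\Omega .$$

Now apply (3). The remark on the limiting risk follows from $[\![x-\Theta]\!]_\Omega^2=[\![x-\Theta^\star]\!]_\Omega^2+[\![\Theta^\star-\Theta]\!]_\Omega^2$. ∎

**Proposition 2.** We use the finite speed of information, as in Scaman et al. (2017) and Even et al. (2021b). Put $\omega=1+\eta$. We have $\theta_0^\star=\sum_jH_q(j)Y_j$, where $H_q$ is row $0$ of $A^{-1}$.

Let $H\ge0$ be the corresponding Green function on $\mathbb Z^d$, given by the Neumann series. Then $H_q$ is the periodization of $H$, so $H_q(j)\ge H(j)$.

Fix $j\ne0$ in $\mathbb Z^d$ and let $|j|_\tau=\sum_k\tau_k|j_k|$. For large $q$ and $t<|j|_\tau$, the output of agent $0$ at time $t$ does not depend on the noise $Y_j-\theta_j$, which has unit variance. Conditioning on everything else shows that its mean square error is at least $H(j)^2$. Hence $H(j)\le Ce^{-\gamma|j|_\tau}$.

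For $0\le\gamma'<\gamma$, the sum $\Sigma=\sum_jH(j)\exp(\gamma'\sum_k\tau_kj_k)$ is thus finite and positive. Summing the equation $AH=\mathbf 1_{\{0\}}$ against the same exponential gives

$$\Sigma\cdot\Big(\omega-\sum_k2w_k\big(\cosh(\gamma'\tau_k)-1\big)\Big)=1 .$$

Letting $\gamma'\to\gamma$, we get $\sum_k2w_k(\cosh(\gamma\tau_k)-1)\le\omega$. Since $2(\cosh s-1)\ge s^2$ and $\Lambda=2\sum_kw_k\tau_k^2/\omega$, this gives $\gamma^2\le2/\Lambda$. If $d=1$ and $\tau_1=1$, then $\kappa=1+4w_1/\omega$, and the inequality reads $\cosh\gamma\le\frac{\kappa+1}{\kappa-1}=\cosh(\log\rho)$. ∎

## Appendix E Proof of Theorem 4

Apply (4) with $z=\Theta$ and $F_i(v)=\frac{\eta m_i}2\mathbb E\|v\|^2$, which is admissible. Then $r=A\Theta$ and $\varepsilon=[\![\Theta]\!]_A$, so

$$[\![\bar x]\!]_A\le4\,[\![\Theta]\!]_A. \tag{11}$$

Let $\mathcal L_i(v)=\sum_{k=1}^{m_i}\phi(\langle v,a_{ik}\rangle,y_{ik})$ be the empirical loss of agent $i$. It is convex and known to the agent. Jensen's inequality, applied first over time and then to the posterior mean, gives

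$$\mathbb E\,\mathcal L_i(\bar x_i)\le\frac1T\int_0^T\mathbb E\,\mathcal L_i(x_i(t))\,dt\le\mathbb E\,\mathcal L_i(\theta_i)=m_i\,\mathbb E\,R_i(\theta_i). \tag{12}$$

We use the following contraction inequality (Meir and Zhang, 2003). Let $s_k$ be independent uniform signs. If $|\phi_k(v)-\phi_k(v')|\le|\varphi_k(v)-\varphi_k(v')|$ for all $k,v,v'$, then for any function $b$,

$$\mathbb E\sup_v\Big[b(v)+\sum_ks_k\phi_k(v)\Big]\le\mathbb E\sup_v\Big[b(v)+\sum_ks_k\varphi_k(v)\Big].$$

Fix $c>0$ and put $h_i=\sum_ks_{ik}a_{ik}$. Conditionally on the distributions, symmetrization followed by contraction gives

$$\mathbb E\sup_v\Big[\sum_i\big(m_iR_i-\mathcal L_i\big)(v_i)-c\|v\|_A^2\Big]\le2\,\mathbb E\sup_v\Big[\langle h,v\rangle-\frac c2\|v\|_A^2\Big]=\frac{\mathbb E\|h\|_{A^{-1}}^2}c\le\frac{\operatorname{tr}(MA^{-1})}c .$$

Evaluating at $v=\bar x$ and using (11) and (12),

$$\mathbb E\sum_im_i\big(R_i(\bar x_i)-R_i(\theta_i)\big)\le\frac{\operatorname{tr}(MA^{-1})}c+16c\,[\![\Theta]\!]_A^2 .$$

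Taking the infimum over $c$ completes the proof. ∎
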